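# When to leave the lounge: an equilibrium law for rational customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-server queue with a lounge in which every customer is rational, sees both occupancies, and chooses when to stand in line. Arrivals are Poisson, customers belong to finitely many visible classes, and service is exponential or has visible Erlang phases. After each event, the lounge customers decide one at a time, a newcomer first and the others in any order the system chooses. We consider subgame perfect equilibria in pure strategies with public randomization.

We prove that all such equilibria, under all ordering rules, are almost the same. Given the state after the first decisions, the queue and the lounge occupancy of every class follow explicit functionals of the arrivals and services, up to an error logarithmic in the largest backlog. For identical customers below a load threshold, an initially empty queue holds a fixed fraction of the backlog up to such an error, and the logarithm cannot be removed in general. We also find the comfort level that makes identical customers minimize a quadratic congestion cost, asymptotically as the load tends to one and the number of phases grows.

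## I. Introduction

A lounge makes waiting cheaper, but it does not hold one's place in line. A customer who sits down must therefore guess when the others will stand up. This makes the problem different from the join-or-balk decisions common in strategic queueing [1].

Sultana, Agarwal and Kavitha [2] recently studied an M/M/1 queue with a lounge facility (LF), with the queue length $Q$ and the lounge size $L$ both visible. Waiting costs $\alpha$ per unit time in the queue and $\beta<\alpha$ in the lounge. Their customers are bounded-rational. They leave the lounge after an exponential time, and they evaluate it by *pessimal anticipation*: everyone else, present or future, is expected to go first, which takes time $(Q+L)/(\mu-\lambda)$.

We ask what happens when customers forecast one another correctly and choose their own return times. Pessimal anticipation cannot be literally right for everybody, since only one customer can be last. Nevertheless, it gives the right cost. For identical customers with $\rho=\lambda/\mu<1-\beta/\alpha$ and an initially empty queue, every equilibrium of our game satisfies
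$$
\alpha\,\frac{Q}{\mu}=\beta\,\frac{Q+L}{\mu-\lambda}+O\big(\log(2+Q+L)\big)\quad\text{at all times.}\tag{1}
$$

The option to wait outside goes back to Mandelbaum and Yechiali [3], who give it to a single customer. Juneja and Manjunath [4], as described in [2], derive a threshold policy for customers who start in a lounge. Engel and Hassin [5] study a one-time choice between a physical queue and a virtual queue whose length is hidden.

The closest result we know is by Babaioff and Oren [6]. They consider $n$ identical agents in discrete time, with deterministic service and no arrivals. They show that symmetric mixed equilibria cost each agent $n+O(\log n)$, at a fixed cost ratio. The equalization of costs and the sorting of classes by patience are familiar from fluid models [7], [8], [9]. Sequential decisions by waiting customers also appear in the priority-purchase game of [10].

In our system new competitors keep arriving, so the game cannot be solved by induction on the number of customers. We instead combine an induction on classes with a recursive inequality for a concave envelope. For the game and equilibria defined in Section II, we obtain the following.

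(i) Each class that uses the lounge has a reservation value, linear in the state, which determines its decisions and its cost up to a logarithmic error (Theorem 1).

(ii) Up to such an error, the trajectory is a cascade of Skorokhod reflections that does not depend on the equilibrium or the ordering rule (Theorem 2). The logarithmic order is sharp (Theorem 3).

(iii) For identical customers, a load-explicit bound (Theorem 4) identifies an asymptotically optimal comfort level for the congestion cost of [2]. The customers' own waiting cost, however, can exceed its minimum by a factor of order $1/(1-\rho)$ in every equilibrium.

## II. Queueing system with lounge facility

We choose the time unit so that $\mu=1$. Customers of classes $1,\dots,K$ arrive in independent Poisson streams with rates $\rho_i>0$, where $\rho:=\sum_i\rho_i<1$. A service consists of $k\ge1$ independent exponential phases of rate $k$. The queue is first-come, first-served, and nobody leaves it before being served.

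Class $i$ pays $\alpha_i$ per unit time in the queue and $\beta_i$ in the lounge. We divide its costs by $\alpha_i$, put $r_i:=\beta_i/\alpha_i$, and assume
$$0=:r_0<r_1<\dots<r_K<1 .$$
Thus class 1 is the most patient. The case $K=k=1$ has the arrivals, services and costs of [2].

Let $Q$ be the number of unfinished phases in the queue, including those of the customer in service, divided by $k$. A customer who joins the queue pays $Q$ in expectation. Let $L_i$ be the number of class-$i$ customers in the lounge, and put
$$M_i:=\sum_{j\ge i}L_j,\qquad L:=M_1,\qquad N:=Q+L .$$

An *event* is a phase completion, or an arrival, which places the newcomer in the lounge. At time $0$ and after each event there is an instantaneous *round* of decisions, subject to these assumptions.

**A.1** The system announces an order of the lounge customers, with the newcomer, if any, first. The *ordering rule* is fixed in advance, but may be random and may depend on the whole past. An independent uniform random number is also announced.

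**A.2** Each lounge customer is asked once, in that order, to join the queue or to stay. A customer who is asked when $Q=0$ must join.

**A.3** The history, including classes and service phases, is public.

An *equilibrium* is a subgame perfect equilibrium in which each decision is a measurable function of the public history. Strategies may be asymmetric and history dependent, and may use the public random numbers. Private randomization is not covered.

By A.2, the server is busy whenever $N>0$. Hence the backlog $N$ does not depend on the decisions. From any state, the remaining busy period and its number of events have finite moments of all orders. This justifies all the optional stopping and all the sums over customers below.

**Proposition 1 [Existence].** *Let $s$ consist of $Q$, the classes of the lounge customers listed in order of arrival, and the type of the latest event. If the law of the announced order depends only on $s$, an equilibrium exists.*

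This covers the oldest-first, youngest-first and uniformly random orders.

*Proof.* Let $v(s)\in[0,N(s)]^{L(s)}$ be candidate costs of the lounge customers at the start of a round. Given $v$ and an order, a round is a finite game of perfect information. Joining costs the current $Q$. Staying costs the lounge charge until the next event, plus the expected value of $v$ after that event.

The set of pure subgame perfect cost vectors of this game is nonempty and has closed graph in $v$. It lies in $[0,N(s)]^{L(s)}$, because each customer can join. Take its convex hull and average over the order. The resulting correspondence on the countable product $\prod_s[0,N(s)]^{L(s)}$ has a fixed point, by the Kakutani–Fan–Glicksberg theorem [11]. Implement the convex combinations with the public random number.

A customer's accumulated cost plus continuation value is then a martingale if she conforms, and a submartingale under any deviation. Continuation values are at most $N+2$, so optional stopping shows that no deviation is profitable after any history. ∎

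## III. Decisions of rational customers

Fix any ordering rule and any equilibrium. A history is *settled* if it ends a round in which everybody conformed, whatever happened earlier. It is *regular* if it is settled, or is reached from a settled history by equilibrium play. On the equilibrium path, all histories from the end of the first round onward are regular.

For a tagged customer, let $T$ be her remaining time in the lounge, and let $O$ be the number of others who join the queue before she does. A subscript $T$ refers to the state just before she joins. We call a move from the lounge to the queue an *entry*.

**Lemma 1 [Overtaking].** *Suppose a class-$j$ customer is in the lounge at a settled history, or has just arrived. Then*
$$
r_j\,\mathbb ET+\mathbb EQ_T\le Q,\qquad\text{equivalently}\qquad \mathbb EO\le(1-r_j)\,\mathbb ET.\tag{2}
$$

*Proof.* A newcomer can join at cost $Q$. At a settled history, the customer has just declined a cost of at most $Q$, and she knew how the round would end. The two inequalities are equivalent because $\mathbb EQ_T=Q+\mathbb EO-\mathbb ET$. ∎

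### A. Reservation values

Put
$$
\sigma_i:=\sum_{j\ge i}\rho_j,\qquad \delta_i:=1-r_i-\sigma_i,\qquad g_i:=1-r_{i-1}-\sigma_i .
$$
Let $m\in\{0,\dots,K\}$ be the largest index such that $\delta_1,\dots,\delta_m$ are all positive. Set $U_0:=0$, and for $1\le i\le m$ define
$$
\theta_i:=\frac{r_i-r_{i-1}}{g_i}\in(0,1),\qquad W_i:=Q+M_i-U_{i-1},\qquad U_i:=U_{i-1}+\theta_iW_i.\tag{3}
$$

Here $U_1=r_1N/(1-\rho)$ is the pessimal cost of lounging until the system empties. Similarly, $U_i$ is the cost to class $i$ of letting all classes $j\ge i$ go first, until the queue is short enough to attract class $i-1$.

Write $D_i:=U_i-Q$. Then $D_0=-Q$, $W_i=M_i-D_{i-1}$, and
$$
D_i=D_{i-1}+\theta_iW_i=(1-\theta_i)D_{i-1}+\theta_iM_i.\tag{4}
$$
Let $p_i:=\prod_{j\le i}(1-\theta_j)$. By induction, $D_i=-p_iQ+\sum_jb_{ij}L_j$, where $0\le b_{ij}\le1-p_i$, and $b_{ij}=1-p_i$ for $j\ge i$. We will use the following facts, which hold under any behaviour.

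- **(F1)** An event raises $D_i$ by an amount in $[0,1]$. An entry lowers it by an amount in $(0,1]$.
- **(F2)** An entry of class $j\ge i$ leaves $U_i$ and $W_i$ unchanged. Any other entry raises each of them by an amount in $[0,1]$.
- **(F3)** While the server is busy, events change $W_i$ at mean rate $-g_i$ and $U_i$ at mean rate $-r_i$.
- **(F4)** If $e\ge0$ and $D_j\ge-e$, then $D_i\ge-e$ for $j\le i\le m$.

The first two follow from the coefficients above, and (F4) follows from (4). For (F3), use induction: the rate for $W_i$ is $\sigma_i-1+r_{i-1}=-g_i$, so the rate for $U_i$ is $-r_{i-1}-\theta_ig_i=-r_i$.

### B. Decision rule of customers

Below, $C$ denotes constants that depend only on the $r_i$ and $\rho_i$. They do not depend on $k$, the initial state, the ordering rule or the equilibrium.

**Theorem 1 [Response of customers].** *In every equilibrium, the following hold for $1\le i\le m$.*

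*(i) After any history, a class-$i$ customer joins only if $Q\le U_i+i-1$.*

*(ii) At every regular history, $Q\ge U_i-C\log(2+N)$.*

*(iii) A class-$i$ customer who is asked at a regular history has an expected remaining cost between $U_i-C\log(2+N)$ and $U_i+i-1$.*

*Proof.* **Step 1: part (i) and the upper bound in (iii).** We show by induction on $i$ that a class-$i$ customer who is asked after any history can secure a cost of at most $U_i+i-1$. This implies (i).

Let her join the first time she is asked in a state with $D_{i-1}\ge-(i-1)$. The plan respects A.2, since $Q=0$ implies $D_{i-1}\ge0$. By (F4),
$$Q_T\le U_{i,T}+i-1 .$$

We claim that nobody of a class $j<i$ joins while she waits. This is vacuous for $i=1$, so let $i\ge2$. Whenever she declines, $D_{i-1}<-(i-1)$, and exactly one event occurs before she is asked again. By (F1), $D_{i-1}<-(i-2)$ throughout her wait. By (F4), $D_j<-(i-2)\le-(j-1)$ for every $1\le j<i$. The claim now follows from the induction hypothesis.

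Hence (F2) and (F3) give $\mathbb EU_{i,T}=U_i-r_i\mathbb ET$. Her cost $r_i\mathbb ET+\mathbb EQ_T$ is therefore at most $U_i+i-1$.

**Step 2: an envelope for part (ii).** We again use induction on $i$. Suppose that $D_{i-1}\le h(N):=C\log(2+N)$ at all regular histories. For $i=1$ this holds with $h=0$. Write $\theta=\theta_i$, and define
$$
Z:=W_i+h(N),\qquad F:=D_i-(1-\theta)h(N)=M_i-(1-\theta)Z.\tag{5}
$$
At regular histories $Z\ge M_i\ge0$, and hence $F\le\theta Z$.

Let $\varphi$ be the least nonnegative concave function on $[0,\infty)$ such that $F\le\varphi(Z)$ at all settled histories. Since $0\le\varphi(z)\le\theta z$, the function $\varphi$ is nondecreasing and $\theta$-Lipschitz.

An event changes each of $F$ and $Z$ by at most $1+C$. An entry lowers $F$ and does not lower $Z$. So, with $b:=2+2C$,
$$
F\le\varphi(Z)+b\quad\text{at all regular histories.}\tag{6}
$$

**Step 3: a recursion for the envelope.** Take a settled history with $F>0$. By (5), $\ell:=M_i>(1-\theta)Z$. Tag one of these $\ell$ customers uniformly at random, and let $t:=\mathbb ET$. On average, $(\ell-1)/2$ of the other $\ell-1$ join before her. Thus (2) gives
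$$t\ge(\ell-1)/2 .$$

Let $J\ge0$ be the expected total increase of $W_i$ caused by entries during her wait. These entries do not lower $U_{i-1}$, so they raise $U_i$ by at least $\theta J$ in expectation. Her class is at least $i$, so (F3) and (2) give
$$
\mathbb EW_{i,T}=W_i-g_it+J,\qquad \mathbb EU_{i,T}\ge U_i-r_it+\theta J,\qquad \mathbb EQ_T\le Q-r_it .
$$
Also $\mathbb EN_T\le N$, so $\mathbb Eh(N_T)\le h(N)$ by Jensen's inequality. Using $g_i\le 1$ and $g_i(1-\theta)=\delta_i$, we obtain
$$
\mathbb EF_T\ge F+\theta J,\qquad \mathbb EZ_T\le\Big(1-\frac{\delta_i}2\Big)Z+\frac12+J .
$$
She joins at a regular history. By (6), Jensen's inequality and the Lipschitz bound,
$$
F+\theta J\le b+\varphi(\mathbb EZ_T)\le b+1+\theta J+\varphi\big((1-\delta_i/2)Z\big).
$$

The terms $\theta J$ cancel. So the nonnegative concave function $z\mapsto b+1+\varphi((1-\delta_i/2)z)$ dominates $F$ at all settled histories, trivially so when $F\le0$. By the minimality of $\varphi$,
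$$
\varphi(z)\le b+1+\varphi\big((1-\delta_i/2)z\big)\qquad(z\ge0).\tag{7}
$$
After $n=\lceil(2/\delta_i)\log(2+z)\rceil$ iterations the argument is below $1$, so $\varphi(z)\le(b+1)n+1$. Since $Z\le N+h(N)$, equations (5) and (6) prove (ii).

**Step 4: the lower bound in (iii).** By (ii), (F2), (F3) and Jensen's inequality,
$$
r_i\mathbb ET+\mathbb EQ_T\ge r_i\mathbb ET+\mathbb EU_{i,T}-C\,\mathbb E\log(2+N_T)\ge U_i-C\log(2+N).\qquad∎
$$

The theorem implies that customers sort themselves by patience. If a customer of class $j<m$ joins at a regular history, then
$$\theta_{j+1}M_{j+1}=D_{j+1}-(1-\theta_{j+1})D_j\le C\log(2+N).$$
So she stands up only when at most logarithmically many less patient customers remain seated.

**Corollary 1 [Linear law].** *Suppose that $m=K$ and that the game starts with $Q=0$ and any lounge population. In every equilibrium, at the end of every round,*
$$
-C\log(2+N)\le Q-\sum_{j=1}^K\Big(\prod_{i\le j}\frac{g_i}{\delta_i}-1\Big)L_j\le C .
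$$
*In particular, for $K=1$ and $\theta:=\beta/(\alpha(1-\rho))<1$,*
$$
\theta N-C\log(2+N)\le Q\le\theta N+1.\tag{8}
$$

*Proof.* Initially $D_K\ge0$, and events do not lower $D_K$. By Theorem 1(i) and (F4), an entry requires $D_K\ge-(K-1)$. So $D_K\ge-K$ always, while $D_K\le C\log(2+N)$ by Theorem 1(ii). Finally, (4) and $\theta_i/p_i=1/p_i-1/p_{i-1}$ give $D_K/p_K=-Q+\sum_j(1/p_j-1)L_j$. ∎

This proves (1). The heuristic customers of [2] lounge when $Q>A$ and $L<B$, where $A=\mu\beta/(\alpha\nu)$, $A+B=(\mu-\lambda)/\nu$, and $\nu$ is their return rate. Note that $A/(A+B)=\theta$ for every $\nu$. Thus the rational system stays near the ray traced by the corner $(A,B)$ of the heuristic rule.

### C. LF for higher load factors

It remains to consider the classes above $m$.

**Proposition 2 [Classes that avoid the LF].** *Let $m<K$. At every settled history $M_{m+1}\le1$. If $\delta_{m+1}<0$, then $M_{m+1}=0$.*

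*Proof.* Let $\ell=M_{m+1}$, and let $I$ be the expected integral of $M_{m+1}$ over the rest of the busy period. Consider the customers of classes above $m$ who are in the lounge now or arrive during this period. Their expected total lounge time is $I$.

Say that two of them *meet* if both are in the lounge now, or if one arrives while the other is in the lounge. Since arrivals are Poisson, the expected number of pairs that meet is $\binom\ell2+\sigma_{m+1}I$. In each such pair, one customer joins while the other waits. Summing (2) over these customers gives
$$\binom\ell2+\sigma_{m+1}I\le(1-r_{m+1})I .$$
Hence $\binom\ell2\le\delta_{m+1}I\le0$. Both claims follow, because $I>0$ when $\ell\ge1$. ∎

For $K=1$, the lounge is therefore empty when $\rho>1-\beta/\alpha$. This is the threshold found in [2] for heuristic customers, and it also appears in [5].

## IV. Analysis

### A. The equilibrium trajectory

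When $m<K$, impatient customers can push the queue far above the reservation values, so the linear law need not hold. The next theorem covers all parameter values.

Let time $0$ be a settled history, such as the end of the first round. Let $A_i(t)$ count the arrivals of classes $j\ge i$ in $(0,t]$, and let $S(t)$ be the number of phases completed in $(0,t]$, divided by $k$. Neither depends on the decisions. Set $A_{K+1}=M_{K+1}=0$.

Write $\Gamma y(t):=y(t)+\sup_{s\le t}(-y(s))^+$ for the Skorokhod map. With $\widehat U_0:=0$ and $\theta_{m+1}:=1$, define for $i=1,\dots,m+1$
$$
\widehat W_i:=\Gamma\big(Q(0)+M_i(0)+A_i-S-\widehat U_{i-1}\big),\qquad \widehat U_i:=\widehat U_{i-1}+\theta_i\widehat W_i .
$$
Finally, put $\widehat Q:=\widehat U_{m+1}$ and $\widehat M_i:=\widehat U_{i-1}+\widehat W_i-\widehat Q$. The actual processes are evaluated after any round that takes place at time $t$.

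**Theorem 2 [Equilibrium trajectory].** *Under every ordering rule and in every equilibrium, almost surely, for all $t\ge0$,*
$$
|Q(t)-\widehat Q(t)|+\sum_{i=1}^{m+1}|M_i(t)-\widehat M_i(t)|\le C\log\Big(2+\max_{s\le t}N(s)\Big).
$$

*Proof.* Fix $t$, and let $\varepsilon$ denote a constant multiple of the logarithm on the right. Put $W_{m+1}:=M_{m+1}-D_m$. Let $J_i(s)$ count the entries of classes below $i$ in $(0,s]$. For $i\le m+1$,
$$
W_i=y_i+J_i,\qquad y_i:=Q(0)+M_i(0)+A_i-S-U_{i-1}.
$$
By Theorem 1(ii), $W_i=M_i-D_{i-1}\ge-\varepsilon$ on $[0,t]$.

Next, $W_i\le\varepsilon$ at every jump time of $J_i$. To see this, consider the state just before the last entry of a class below $i$ in that round. There $D_{i-1}\ge-K$, by Theorem 1(i) and (F4).

- If $i\le m$, then $\theta_iW_i=D_i-D_{i-1}\le\varepsilon$.
- If $i=m+1$, then $M_{m+1}\le2$ by Proposition 2, so $W_i\le2+K$.

The rest of the round raises $W_i$ by at most $1$.

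The lower bound on $W_i$ gives $J_i(u)\ge J_i(s)\ge-y_i(s)-\varepsilon$ for $s\le u\le t$. If $J_i(u)>0$ and $s$ is its last jump time up to $u$, the upper bound gives $J_i(u)\le\varepsilon-y_i(s)$. Therefore $|W_i-\Gamma y_i|\le\varepsilon$ on $[0,t]$.

The map $\Gamma$ is 2-Lipschitz in the supremum norm. Induction on $i$ gives $|W_i-\widehat W_i|\le\varepsilon$ for $i\le m+1$, and $|U_i-\widehat U_i|\le\varepsilon$ for $i\le m$. The result follows from
$$Q=U_m+W_{m+1}-M_{m+1},\qquad M_{m+1}\le1,\qquad M_i=U_{i-1}+W_i-Q .\qquad∎$$

### B. The logarithm is necessary

A service completion lowers $Q$ by a whole step, and whoever is asked first may find a bargain. We show that the chance of such bargains can be worth an amount of order $\log N$.

**Theorem 3 [Sharpness].** *Let $K=k=1$ and $\theta<1$, and suppose that $1/(1-\theta)$ is not an integer. Suppose that the order after each service completion is uniformly random, given the past. There is $\gamma>0$ such that, in every equilibrium started with $Q=0$, at the end of every round,*
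$$
\gamma\log(1+N)-C\le\theta N-Q\le C\log(2+N).
$$

*Proof.* The upper bound is in (8). Write $D=\theta N-Q$ and $\varepsilon=(1-\theta)/4$.

Given $a\ge0$, call an integer $j$ *good* if the fractional part of $\theta j-a$ lies in $[\theta+\varepsilon,1)$. This interval has length $3\varepsilon$. The gaps between good integers are bounded, uniformly in $a$. For irrational $\theta$, this follows from the density of its multiples modulo one. For rational $\theta$, the hypothesis gives $1-\theta=p/q$ in lowest terms with $p\ge2$, so the multiples have spacing $1/q\le2\varepsilon$. Hence there is an integer $R\ge2$ such that, for all $a$ and all $n\ge1$,
$$
\prod_{\substack{n<j\le Rn\\ j\text{ good}}}\Big(1-\frac1j\Big)\le\frac\varepsilon4.\tag{9}
$$

Let $P(n,a)$ be the statement that, after any history with $N\ge n$, a customer joins only if $D\ge a$. We claim that
$$
P(n,a)\ \text{ and }\ a+\varepsilon\le\theta n\quad\Longrightarrow\quad P(Rn,\,a+\varepsilon/2).\tag{10}
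$$
Consider a customer who is asked when $N\ge Rn$ and $a\le D<a+\varepsilon/2$. Let her wait until she is asked with $D\ge a+\varepsilon$ (a *success*) or with $N=n$. This respects A.2, because $Q=0$ and $N\ge n$ imply $D\ge a+\varepsilon$. By $P(n,a)$ and (F1), we have $D\ge a-1$ throughout her wait.

At a good level $N=j$ we then have $D\ge a-1+\theta+\varepsilon$, since $D\equiv\theta j\pmod 1$. A service completion at that level raises $D$ by $1-\theta$, to at least $a+\varepsilon$. She is then asked first with conditional probability at least $1/j$. To reach $n$, the backlog must step down from every level in $(n,Rn]$. By (9), she fails with probability at most $\varepsilon/4$, so
$$\mathbb ED_T\ge a+\varepsilon-(1+\varepsilon)\varepsilon/4\ge a+\varepsilon/2>D .$$
By (F2) and (F3), her cost is $Q+D-\mathbb ED_T<Q$. So she does not join now, which proves (10).

By Theorem 1(i), $P(n_0,0)$ holds with $n_0=\lceil\varepsilon/\theta\rceil$. The side condition in (10) is preserved because $R\ge2$. Thus $P(R^sn_0,s\varepsilon/2)$ holds for every integer $s\ge0$. Consequently, entries occur only when $D\ge f(N):=\gamma\log(1+N)-C$, where we may take $0<\gamma\le\theta$.

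With this choice, $D-f(N)$ is initially nonnegative, and no event lowers it. An entry lowers it by $1$. Hence $D\ge f(N)-1$ always. ∎

## V. Lounge design problem

Theorem 2 shows that the ordering rule has little effect on a large backlog. The system's effective instrument is the comfort of the lounge. In this section $K=1$, $\theta=\beta/(\alpha(1-\rho))<1$, and the game starts with $Q=0$.

### A. A bound that is explicit in the load

The constant in (8) grows as $\delta_1\to0$. To study long-run costs at high load, we need a different estimate.

**Theorem 4 [Load-explicit law].** *Under every ordering rule and in every equilibrium, at the end of every round,*
$$
\theta N-2-\sqrt{\frac{12N}{k(1-\rho)}}\le Q\le\theta N+1 .
$$

*Proof.* The upper bound is in (8). Let $D=\theta N-Q$ and fix $\varepsilon\in(0,\theta)$. Let $H$ be the supremum of $D-\varepsilon N$ over settled histories, which is finite by Theorem 1(ii). We show that
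$$
H\le2+\frac{3}{k\varepsilon(1-\rho)}.\tag{11}
$$

Assume $H>2$, and put $F:=D-\varepsilon N-H$. At settled histories $F\le0$. A phase completion raises $F$ by at most $1/k$, an arrival raises it by less than $1$, and an entry lowers it by $1$. So, in a round that follows a settled history, only the first entrant can find $F>0$.

Call a settled history *critical* if $F>-1/k$. At such a history $L\ge D>H-1$. Start from a critical history and follow the equilibrium to the end of the busy period. *Mark* a customer the first time that either

(a) she is in the lounge at a critical history, or

(b) she has just arrived and is asked with $F>0$.

Let $n_1$ be the expected number of marks of type (a). Let $n_2$ be the expected number of entries made at $F>0$ in rounds that follow phase completions. Let $I\in(0,\infty)$ be the expected total time that customers spend in the lounge after being marked.

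Lemma 1 applies at each marking. With (F3), it shows that $D$ does not fall in expectation during the customer's remaining wait, while $N$ falls at mean rate $1-\rho$. Summing over marked customers,
$$
\varepsilon(1-\rho)I\le\mathbb E\sum_{\text{marked}}(F_T-F_{\text{mark}})\le\frac{n_1+n_2}{k}.\tag{12}
$$
The second inequality has three ingredients. A positive $F_T$ in an arrival round is cancelled by that round's mark of type (b). A positive $F_T$ in any other round is at most $1/k$. Each mark of type (a) has $-F_{\text{mark}}<1/k$.

By (2), $I$ is at least the expected number of times that already marked customers are overtaken. Each entry counted in $n_2$ is the first one after a critical history, so it overtakes more than $H-2$ marked customers. Thus $I\ge(H-2)n_2$.

Each customer who receives a mark of type (a) shares the lounge at that moment with more than $H-2$ other marked customers. Each such pair produces one overtaking and is counted at most twice. Thus $I\ge(H-2)n_1/2$.

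Substituting both bounds in (12) proves (11). Hence $D\le2+\varepsilon N+3/(k\varepsilon(1-\rho))$. This also holds for $\varepsilon\ge\theta$, since $D\le\theta N$. Minimizing over $\varepsilon>0$ completes the proof. ∎

### B. Optimal comfort

Following [2], fix $\omega>0$ and let the congestion cost $G$ be the upper long-run time average of $Q^2+\omega L^2$. With $\theta^*:=\omega/(1+\omega)$,
$$
Q^2+\omega L^2=\theta^*N^2+(1+\omega)(Q-\theta^*N)^2.\tag{13}
$$
Let $N_\infty$ be the stationary backlog. Even a system that dictates every entry, subject to A.2, has $G\ge G_{\min}:=\theta^*\,\mathbb EN_\infty^2$.

**Corollary 2 [Asymptotically optimal LF].** *Choose the comfort level*
$$
\frac\beta\alpha=\frac{\omega}{1+\omega}\,(1-\rho).
$$
*In every equilibrium, $Q^2+\omega L^2\le\theta^*N^2+(1+\omega)C\log^2(2+N)$ at the end of every round, and almost surely*
$$
\frac{G}{G_{\min}}\le1+\frac{(1+\omega)^2}{\omega}\left(\frac{32(1-\rho)^2}{\rho^2}+\frac{48}{\rho(k+1)}\right).
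$$
*In particular, $G/G_{\min}\to1$ as $\rho\to1$ and $k\to\infty$, at any relative speed.*

*Proof.* Here $\theta=\theta^*$, so (8) and (13) give the first claim. By Theorem 4,
$$(Q-\theta^*N)^2\le8+\frac{24N}{k(1-\rho)} .$$
Average over time and use $\mathbb EN_\infty^2\ge(\mathbb EN_\infty)^2$. The Pollaczek–Khinchine formula $\mathbb EN_\infty=\rho(k+1)/(2k(1-\rho))$ then gives the bound. ∎

At every load, this design seats a fraction close to $1/(1+\omega)$ of a sufficiently large backlog. By contrast, the optimal lounge for the heuristic customers of [2] has at most one seat at high load.

### C. The customers' own cost

The total waiting cost is least when every waiting customer sits in the lounge. No ordering rule comes close to this at high load.

**Corollary 3 [Loss from competition].** *Let $k=1$, fix $\theta\in(0,1)$, and let $\rho\to1$ with $\beta/\alpha=\theta(1-\rho)$. Uniformly over ordering rules and equilibria, the long-run waiting cost is $\Theta(1/(1-\rho))$ times its minimum.*

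*Proof.* The ratio is at most $\alpha/\beta=1/(\theta(1-\rho))$. The minimum cost rate is $\beta\rho^2/(1-\rho)\le\alpha\theta$, whereas the equilibrium cost rate is at least $\alpha(Q-1)$.

The variable $N_\infty$ is geometric, so $(1-\rho)N_\infty$ converges in law to a unit exponential $\xi$. Let $\overline Q$ be the lower long-run average of $Q$. Theorem 4 and $Q\ge0$ give
$$
\liminf_{\rho\to1}\,(1-\rho)\overline Q\ \ge\ \mathbb E\big(\theta\xi-\sqrt{12\xi}\big)^+>0 .\qquad∎
$$

## VI. Conclusions

When customers see the lounge and choose when to leave it, competition for places in line drives each one's cost to within a logarithm of a pessimal estimate. This determines the queue and the lounge occupancy of every class to the same accuracy, whichever equilibrium is played and however the system orders the decisions. With identical customers, the system can steer the split between queue and lounge through the comfort level.

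We have not treated private randomization or hidden classes. Theorem 1(i) and its proof remain valid under private randomization, but Lemma 1 uses the fact that a customer knows how the current round will end. For exponential service, the exact heavy-traffic split in steady state also remains open.

## References

[1] R. Hassin and M. Haviv, *To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems*. Kluwer, 2003.

[2] R. Sultana, K. Agarwal and V. Kavitha, "Queue or lounge: strategic design for strategic customers," arXiv:2504.19889, 2025.

[3] A. Mandelbaum and U. Yechiali, "Optimal entering rules for a customer with wait option at an M/G/1 queue," *Management Science*, vol. 29, no. 2, 1983.

[4] S. Juneja and D. Manjunath, "To lounge or to queue up," *ACM SIGMETRICS Performance Evaluation Review*, 2016.

[5] R. Engel and R. Hassin, "Customer equilibrium in a single-server system with virtual and system queues," *Queueing Systems*, 2017.

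[6] M. Babaioff and S. Oren, "Incentives and coordination in bottleneck models," arXiv:1808.00034, 2018.

[7] W. S. Vickrey, "Congestion theory and transport investment," *American Economic Review*, vol. 59, 1969.

[8] R. Arnott, A. de Palma and R. Lindsey, "Schedule delay and departure time decisions with heterogeneous commuters," *Transportation Research Record*, no. 1197, 1988.

[9] R. Jain, S. Juneja and N. Shimkin, "The concert queueing game: to wait or to be late," *Discrete Event Dynamic Systems*, vol. 21, 2011.

[10] Z. Wang, L. Yang, S. Cui and J. Wang, "In-queue priority purchase: a dynamic game approach," *Queueing Systems*, 2021.

[11] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.
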